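# MINIMAX ESTIMATION OF A TIME-DEPENDENT COEFFICIENT IN A PARABOLIC SPDE FROM SNAPSHOTS: RESOLUTION FINER THAN THE SAMPLING STEP

Claude

*Autonomous unpublished manuscript*

> A diagonalizable stochastic parabolic equation, driven by white noise of known intensity, contains an unknown coefficient $\theta(t)$ of Hölder smoothness $\beta$. The first $N$ Fourier coefficients of the solution are observed at $n$ equidistant times. Assuming a Weyl law with a power remainder, we find the minimax mean-square risk up to constants, for every $\beta>0$ and all orders of the operators, uniformly in $1\le N\le\infty$. When all modes are observed, the interpolation error $n^{-\beta}$ can be improved if and only if $\beta$ is below an explicit threshold, and the optimal error is then $(n\log n)^{-\beta}$. For the heat equation in dimension $d$ the threshold is $d/4$. Below it, and with sufficiently many modes, we also find the exact constant at every position between two sampling times.

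**1. Introduction.** A random field that evolves in time is often recorded as a sequence of images. Each image may be very detailed, but nothing is seen between two images. If a coefficient of the governing equation varies in time, one would like to know how accurately it can be followed, and whether spatial detail can make up for the missing times.

In the spectral approach the data are the first $N$ Fourier coefficients of the solution. Huebner and Rozovskii (1995) developed this approach for a constant coefficient and continuous observation; see Cialenco (2018) for a survey. Huebner and Lototsky (2000a) considered the diagonalizable equation
$$du=(A_0+\theta(t)A_1)u\,dt+dW$$
with an unknown function $\theta$ of smoothness $\beta$. Let $d$ be the space dimension, $m_1$ the order of $A_1$ and $2m$ the order of the equation, and put $q=2(m_1-m)/d$. For $q>-1$ they bounded the mean-square error of a kernel estimator by $CN^{-2\beta(q+1)/(4\beta+1)}$. Sieve estimators are analyzed in Huebner and Lototsky (2000b). Both papers require the whole trajectory of each mode.

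For modes sampled at discrete times, a constant coefficient was estimated by Piterbarg and Rozovskii (1997) and by Cialenco, Delgado-Vences and Kim (2020). Point measurements on a grid have been used to estimate constant parameters and integrated volatilities [Bibinger and Trabs (2020), Chong (2020), Hildebrandt and Trabs (2021)]. The nonparametric results of Altmeyer and Reiß (2021) and Pasemann and Reiß (2026) concern coefficients that vary in space, with observations that are continuous in time. We know of no earlier determination of the optimal rate for a time-dependent coefficient of the operator under discrete sampling.

In this paper we observe $N$ modes at the times $i/n$ and assume that the noise intensity is known. Under the eigenvalue conditions of Section 2, the minimax mean-square risk on interior time intervals is shown to be of order
$$I^{-2\beta/(2\beta+1)}+(nK)^{-2\beta}.$$
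Here $I$ is an explicit measure of information, and $K$ is the number of pieces into which the data can resolve one sampling interval. One might expect $K=1$, as in regression. This is correct for $\beta\ge\beta_*$, where
$$\beta_*=\frac{d+2m_1-4m}{4m}.$$
For $\beta<\beta_*$, however, $K$ increases with $N$ up to $\log n$. The reason is that different modes forget the past at different speeds. Two consecutive snapshots therefore carry a noisy, nonlinear version of the Laplace transform of $\theta$ over the interval between them.

For the heat equation with $\beta<d/4$ and $N^{2/d}/(n\log n)\to\infty$ we obtain the exact asymptotics. At the time $x/n$ before a snapshot, $0<x<1$, the minimax root-mean-square error is equivalent to
$$LB_\beta\left(\frac{2\pi\,x\sqrt{1-x^2}}{(d-4\beta)\,n\log n}\right)^{\beta},$$
where $L$ is the Hölder constant and $B_\beta$ is a constant of Bohr–Favard type.

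Several ingredients come from other problems. The logarithmic resolution of Laplace inversion is classical [McWhirter and Pike (1978); see Lederman and Steinerberger (2017) for the truncated transform]. Myers, Fefferman and Patterson (2008) used a time change and exponential moments to study what present-day data reveal about the history of a population. The reduction of estimation to optimal recovery follows Donoho (1994), and exact constants governed by bias alone occur in Butucea and Tsybakov (2008). We also use martingale estimating functions [Bibby and Sørensen (1995)], Borsuk's theorem as it is used for widths [Pinkus (1985)], and the hyperbolic coordinate of Mehler's diagonalization of the kernel $1/(x+y)$.

Section 2 describes the model. Section 3 contains the estimators, the theorem on the rate and its proof. The heat equation is treated in Section 4. Two approximation lemmas are proved in the Appendix.

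**2. The model.** We write $x\asymp y$ if $x/y$ lies between two positive constants. The constants $c,C$ may change from line to line, but never depend on $N$, $n$, $k$, the time or the unknown coefficient. The supremum norm is $\|\cdot\|$.

Let $G$ be a smooth bounded domain in $\mathbb R^d$ or a closed $d$-dimensional manifold. Let $A_0,A_1$ be known differential operators on $G$ of orders $m_0,m_1$, with $2m=\max(m_0,m_1)>0$. Consider
$$du=(A_0+\theta(t)A_1)u\,dt+dW,\qquad 0<t\le1,\qquad u(0)=u_0. \tag{2.1}$$
Here $W$ is a cylindrical Brownian motion, and $\theta$ takes values in a known compact interval $J$ of positive length. Put
$$\lambda_k=k^{2m/d},\qquad p=\frac d{2m},\qquad \rho=\frac{m_1}{2m},\qquad\text{so that}\quad \beta_*=\frac p2+\rho-1 .$$
The following two conditions are assumed throughout.

**(H1)** There is an orthonormal basis $\{\varphi_k\}$ of $L_2(G)$ with $A_0\varphi_k=\kappa_k\varphi_k$ and $A_1\varphi_k=\nu_k\varphi_k$, where $\kappa_k,\nu_k$ are real.

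**(H2)** $|\nu_k|\asymp\lambda_k^\rho$ and $\mu_k(\vartheta):=-(\kappa_k+\vartheta\nu_k)\asymp\lambda_k$, uniformly in $k\ge1$ and $\vartheta\in J$.

A third condition is needed only for the upper bound when $\beta<\beta_*$.

**(H3)** For some $\varepsilon_0>0$, uniformly in $\vartheta\in J$ as $x\to\infty$,
$$\#\{k:\mu_k(\vartheta)\le x\}=c(\vartheta)x^p+O(x^{p-\varepsilon_0}).$$

This is Weyl's law with a power remainder [see Safarov and Vassiliev (1997)]. By (H2), $c(\vartheta)\asymp1$.

The initial condition is fixed and nonrandom, and its Fourier coefficients grow at most polynomially. The modes $u_k=(u,\varphi_k)$ solve
$$du_k=-\mu_k(\theta(t))u_k\,dt+dW_k$$
with independent Brownian motions $W_k$. Fix $0<T_1<T_2<1$. The explicit Gaussian solution gives, for $s,t\ge T_1/2$,
$$Eu_k^2(t)\asymp\lambda_k^{-1},\qquad |\operatorname{cov}(u_k^2(s),u_k^2(t))|\le C\lambda_k^{-2}e^{-c\lambda_k|t-s|}. \tag{2.2}$$

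The observations are $u_k(t_i)$ for $k\le N$ and $t_i=i/n$, $0\le i\le n$. The value $N=\infty$ is allowed, with $\lambda_\infty=\infty$. We call $S_i=[t_{i-1},t_i]$ a *gap*. Across a gap,
$$u_k(t_i)=a_{ki}(\theta)u_k(t_{i-1})+\sqrt{v_{ki}(\theta)}\,\xi_{ki},$$
where the $\xi_{ki}$ are independent standard normal variables. With $Y^\theta(x)=\int_0^x\theta(t_i-y/n)\,dy$,
$$a_{ki}(\theta)=\exp\frac{\kappa_k+\nu_kY^\theta(1)}n,\qquad 
v_{ki}(\theta)=\frac1n\int_0^1\exp\frac{2(\kappa_kx+\nu_kY^\theta(x))}n\,dx. \tag{2.3}$$
The index $i$ is dropped when the gap is fixed. We have $v_{ki}\asymp\tau_k:=\min(1/n,1/\lambda_k)$. Define
$$I=I_{N,n}=n\sum_{k\le N}\frac{\nu_k^2\tau_k}{\lambda_k}\in[c,\infty].$$

**LEMMA 2.1.** *Let $\theta,\eta:[0,1]\to J$ be continuous.*

(i) *On each gap there are functions $g_k,\tilde g_k\ge0$ such that*
$$\nu_k\big(a_k^2(\theta)-a_k^2(\eta)\big)=\int_{S_i}(\theta-\eta)g_k,\qquad \nu_k\big(v_k(\theta)-v_k(\eta)\big)=\int_{S_i}(\theta-\eta)\tilde g_k .$$
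*Moreover, $\int\tilde g_k\asymp\nu_k^2\tau_k^2$, and $\int g_k\asymp\nu_k^2/n$ if $\lambda_k\le n$.*

(ii) *If $\theta=\eta$ outside a union of gaps contained in $[T_1/2,1]$, the Kullback–Leibler divergence $\mathcal K$ between the two laws of the data satisfies*
$$\mathcal K\le C\sum_i\sum_{k\le N}\left[\frac{(a_{ki}(\theta)-a_{ki}(\eta))^2}{\lambda_k\tau_k}+\frac{(v_{ki}(\theta)-v_{ki}(\eta))^2}{\tau_k^2}\right]\le \frac{CI}n\sum_i\sup_{S_i}|\theta-\eta|^2. \tag{2.4}$$

PROOF. Differentiation along $\theta_\gamma=\eta+\gamma(\theta-\eta)$ gives the identities in (i) with
$$g_k=2\nu_k^2\int_0^1a_k^2(\theta_\gamma)\,d\gamma,\qquad \tilde g_k(t)=2\nu_k^2\int_0^1\!\!\int_{t_{i-1}}^t\exp\Big(-2\int_s^{t_i}\mu_k(\theta_\gamma)\Big)ds\,d\gamma .$$
The bounds follow from (H2) and $\int_0^{1/n}se^{-c\lambda_ks}ds\asymp\tau_k^2$.

The first inequality in (2.4) follows from the chain rule for divergences, the formula for two normal laws with comparable variances, and (2.2). For the second, let $b=\sup_{S_i}|\theta-\eta|$. Then $|a_k(\theta)-a_k(\eta)|\le b|\nu_k|n^{-1}e^{-c\lambda_k/n}\le Cb|\nu_k|\tau_k$, while $|v_k(\theta)-v_k(\eta)|\le Cb|\nu_k|\tau_k^2$ by (i). Finally, $\tau_k\le1/\lambda_k$. □

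**3. Main result.** We begin with the class of coefficients and the risk.

**DEFINITION 3.1.** Write $\beta=\ell+\alpha$ with an integer $\ell\ge0$ and $0<\alpha\le1$. For $f\in C^\ell$ let
$$[f]_\beta=\sup_{s\ne t}\frac{|f^{(\ell)}(t)-f^{(\ell)}(s)|}{|t-s|^\alpha}.$$
Given $L>0$, let $\Theta$ be the set of $\theta:[0,1]\to J$ with $[\theta]_\beta\le L$. Put
$$\mathcal R_{N,n}(t)=\inf_{\hat\theta}\sup_{\theta\in\Theta}E_\theta|\hat\theta-\theta(t)|^2,\qquad \mathcal R_{N,n}=\sup_{T_1\le t\le T_2}\mathcal R_{N,n}(t),$$
where the infimum is over all measurable functions of the data.

The set $\Theta$ is compact in $C[0,1]$, and its elements are uniformly Hölder with exponent $\beta_1=\min(\beta,1)$. Set $\chi=n\log n/\lambda_N$ and
$$K=K_{N,n}=\begin{cases}1,&\beta\ge\beta_*,\\[2pt] \log n/\log(e+\chi),&\beta<\beta_*.\end{cases}$$
For $n\ge3$ we have $c\le K\le\log n$, and for any constant $K_0>1$,
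$$K\ge K_0\quad\text{implies}\quad \beta<\beta_*\ \text{ and }\ \lambda_N\ge n^{1-1/K_0}. \tag{3.1}$$

We use two estimators of $\theta(t)$. The first combines several gaps, and the second looks inside a single gap.

*The first estimator.* Let $h=\max(I^{-1/(2\beta+1)},1/n)$. If $N=\infty$, replace $N$ by a finite number for which $h$ is at most doubled. Choose intervals $U_0,\dots,U_\ell\subset[T_1/2,1]$, each made of $\lceil nh\rceil$ gaps, at mutual distances at least $h$ and within $Ch$ of $t$. This is possible if $h$ is below a small constant $h_0$; otherwise use any fixed point of $J$ as the estimator. For $\eta\in\Theta$ put
$$M_j(\eta)=\sum_{S_i\subset U_j}\sum_{k\le N}\nu_k\big[u_k^2(t_i)-a_{ki}^2(\eta)u_k^2(t_{i-1})-v_{ki}(\eta)\big].$$
The estimator is $\hat\theta(t)$, where $\hat\theta$ is a measurable minimizer of $\max_j|M_j|$ over $\Theta$.

*The second estimator.* Suppose $\beta<\beta_*$ and (H3) holds. Fix $\varepsilon>0$ with
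$$\varepsilon<\tfrac12\min(\beta_1,\varepsilon_0),\qquad (p+5)\varepsilon\le\beta_*-\beta,$$
and suppose $\lambda_N\ge n^{1-\varepsilon/2}$. With $c_0=2\inf_{k,\vartheta}\mu_k(\vartheta)/\lambda_k$, set
$$z_k(\vartheta)=\frac{2\mu_k(\vartheta)}n,\qquad Z=\min\Big(\frac{c_0\lambda_N}n,\log^2n\Big),\qquad \zeta=n^{-\varepsilon},\qquad e_n=n^{-\beta_*+(p+4)\varepsilon}.$$
Then $Z/\zeta\to\infty$ and $e_n\le n^{-\beta-\varepsilon}$. Let $J_n\subset J$ be a grid of step $1/n$. A *band* is a set
$$\mathcal B=\{k:\ j\zeta<z_k(\vartheta)\le(j+1)\zeta\},\qquad \vartheta\in J_n,\quad 1\le j\le Z/\zeta-1 .$$
By the choice of $c_0$, all modes in a band are observed.

Fix a gap $S_i$ containing $t$, and write $X_k=u_k(t_i)$, $X_k'=u_k(t_{i-1})$. Let $\hat\vartheta$ minimize $|M(\vartheta)|$ over $J$, where
$$M(\vartheta)=\sum_{\lambda_k\le n^{1-\varepsilon}}\nu_kX_k'\big(X_k-e^{-\mu_k(\vartheta)/n}X_k'\big).$$
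For each band put
$$\hat V_{\mathcal B}=\frac1{|\mathcal B|}\sum_{k\in\mathcal B}\frac{n^2}{2\nu_k}\big(X_k-e^{-\mu_k(\hat\vartheta)/n}X_k'\big)^2,\qquad V_{\mathcal B}(\eta)=\frac1{|\mathcal B|}\sum_{k\in\mathcal B}\frac{n^2}{2\nu_k}v_k(\eta).$$
The coefficients compatible with the data form the compact set
$$\mathcal C=\{\eta\in\Theta:\ |Y^\eta(1)-\hat\vartheta|\le e_n,\ \ |V_{\mathcal B}(\eta)-\hat V_{\mathcal B}|\le e_n\text{ for all }\mathcal B\}.$$
The estimator is $\frac12(\max_{\mathcal C}\eta(t)+\min_{\mathcal C}\eta(t))$, or a fixed point of $J$ if $\mathcal C$ is empty. It is measurable because the two extrema are semicontinuous functions of the statistics.

**THEOREM 3.1.** *Let $\beta>0$. Assume (H1) and (H2), and also (H3) if $\beta<\beta_*$. There is $n_0$ such that, uniformly in $n\ge n_0$ and $1\le N\le\infty$,*
$$\mathcal R_{N,n}\asymp I_{N,n}^{-2\beta/(2\beta+1)}+(nK_{N,n})^{-2\beta}. \tag{3.2}$$
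*For a suitable constant $K_0>1$, this order is attained by the first estimator if $K<K_0$ and by the second if $K\ge K_0$.*

**REMARK 3.2.** (i) If $q\ge-1$, the risk tends to zero whenever $N,n\to\infty$, with no relation between $N$ and $n$. If $q<-1$, it stays bounded away from zero.

(ii) For $n\ge\lambda_N$ we have $I\asymp N^{q+1}$ if $q>-1$, and $I\asymp1+\log N$ if $q=-1$. If also $n\ge I^{1/(2\beta+1)}$, the first term of (3.2) dominates. Thus finitely many sampling times suffice to replace $4\beta+1$ by $2\beta+1$ in the rate of Huebner and Lototsky (2000a), and to cover the critical case excluded there.

(iii) The inequality $\beta_*\ge0$ is equivalent to $\sum_k\nu_k^2/\lambda_k^2=\infty$. Compare the study of a constant coefficient with a fixed time step in Piterbarg and Rozovskii (1997).

PROOF OF THEOREM 3.1. Throughout, $n$ is large, and $\mathcal Lf(z)=\int_0^1e^{-zx}f(x)\,dx$.

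*Step 1: the first estimator has risk at most $Ch^{2\beta}$.* This is trivial for $h\ge h_0$, so let $h<h_0$. The summands of $M_j(\theta)$ are martingale differences in $i$ and are independent for different $k$. Each has variance
$$\nu_k^2\big(4a_{ki}^2v_{ki}Eu_k^2(t_{i-1})+2v_{ki}^2\big)\le C\nu_k^2\tau_k/\lambda_k .$$
Hence $EM_j^2(\theta)\le CIh$.

By Lemma 2.1(i), for every $\eta\in\Theta$,
$$M_j(\eta)-M_j(\theta)=\int_{U_j}(\theta-\eta)g,\qquad g\ge0,\qquad\int_{U_j}g\ge cQ_j,$$
where
$$Q_j=\sum_{S_i\subset U_j}\Big[\sum_{k\le N,\ \lambda_k\le n}\frac{\nu_k^2u_k^2(t_{i-1})}n+\sum_{k\le N,\ \lambda_k>n}\frac{\nu_k^2}{\lambda_k^2}\Big]$$
does not depend on $\eta$. From (2.2) and $|\nu_k|\le C\lambda_k$,
$$EQ_j\asymp Ih,\qquad \operatorname{var}Q_j\le Ch\sum_{k\le N,\ \lambda_k\le n}\frac{\nu_k^4}{\lambda_k^3}\le CIh .$$
So all $Q_j$ exceed $cIh$, except on an event of probability at most $C/(Ih)$.

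Outside that event, the minimizing property and the mean value theorem give points $s_j\in U_j$ with
$$|\hat\theta(s_j)-\theta(s_j)|\le C\max_l|M_l(\theta)|/(Ih).$$
By Lemma A.1 the same bound holds at $t$, with an additional term $Ch^\beta$. Since $J$ is bounded, the risk is at most $C/(Ih)+Ch^{2\beta}\le Ch^{2\beta}$. This proves the upper bound in (3.2) when $K$ is bounded by a constant.

*Step 2: the set $\mathcal C$ contains $\theta$ with high probability.* Call an event *negligible* if its probability is $O(n^{-l})$ for every $l$, uniformly in $\theta$. If $P$ is a polynomial of degree at most two in Gaussian variables, then $\{|P|>n^\varepsilon(EP^2)^{1/2}\}$ is negligible, because all moments of $P$ are comparable [Janson (1997), Chapter 5]. We use this for polynomially many $P$, and omit the resulting negligible event.

Let $\bar\theta=Y^\theta(1)$, so that $a_k=e^{-\mu_k(\bar\theta)/n}$. Put $Q=n^{-1}\sum_{\lambda_k\le n^{1-\varepsilon}}\nu_k^2X_k'^2$. Then $-M'\ge cQ$ on $J$, and
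$$EQ\asymp n^{(1-\varepsilon)(2\beta_*+1)-1},\qquad \operatorname{var}Q\le C\,EQ,\qquad EM^2(\bar\theta)\le EQ .$$
Since $2\beta_*\le p$, we have $EQ\ge cn^{2\beta_*-(p+1)\varepsilon}$, which is of larger order than $n^{2\varepsilon}$. Therefore $Q\ge EQ/2$ and
$$|\hat\vartheta-\bar\theta|\le Cn^\varepsilon(EQ)^{-1/2}\le Cn^{-\beta_*+(p+3)\varepsilon/2}. \tag{3.3}$$

A band counts the eigenvalues $\mu_k(\vartheta)$ in $(x,x+x/j]$, where $x=nj\zeta/2\ge n^{1-\varepsilon}/2$ and $j\le n^\varepsilon\log^2n$. The main term in (H3) contributes an amount of order $x^p/j$. It dominates the remainder because $\varepsilon<\varepsilon_0(1-\varepsilon)$. Hence
$$|\mathcal B|\ge cn^{p-(p+2)\varepsilon},\qquad cn^{1-\varepsilon}\le\lambda_k\le Cn\log^2n,\qquad |\nu_k|\ge cn^{\rho-\varepsilon}\qquad(k\in\mathcal B).$$

With $\bar\theta$ in place of $\hat\vartheta$, the statistic $\hat V_{\mathcal B}$ would have mean $V_{\mathcal B}(\theta)$ and variance at most
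$$\frac{Cn^2}{|\mathcal B|\min_{\mathcal B}\nu_k^2}\le Cn^{-2\beta_*+(p+4)\varepsilon}.$$
Replacing $\bar\theta$ by $\hat\vartheta$ changes $a_k$ by at most $|\nu_k||\hat\vartheta-\bar\theta|/n$. It therefore changes the statistic by at most
$$Cn|\hat\vartheta-\bar\theta|\max_{k\in\mathcal B}(X_k^2+X_k'^2)\le Cn^{2\varepsilon}|\hat\vartheta-\bar\theta| .$$
Together with (3.3), these bounds show that $\{\theta\notin\mathcal C\}$ is negligible.

*Step 3: the set $\mathcal C$ is small.* Call $\eta_1,\eta_2\in\Theta$ a *close pair* if
$$|Y^{\eta_1}(1)-Y^{\eta_2}(1)|\le2e_n,\qquad |V_{\mathcal B}(\eta_1)-V_{\mathcal B}(\eta_2)|\le2e_n\quad\text{for all }\mathcal B .$$
When $\theta\in\mathcal C$, the error of the second estimator is at most half the supremum of $|\eta_1(t)-\eta_2(t)|$ over close pairs.

For a close pair put
$$f(x)=(\eta_1-\eta_2)(t_i-x/n),\qquad F=Y^{\eta_1}-Y^{\eta_2},\qquad Y_\gamma=Y^{\eta_2}+\gamma F .$$
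Then $F'=f$, $F(0)=0$, $|F(1)|\le2e_n$ and $[f]_\beta\le2Ln^{-\beta}$. There is $\vartheta\in J_n$ such that $\eta_1$ and $\eta_2$ are within $Cn^{-\beta_1}$ of $\vartheta$ on the gap. With $z_k=z_k(\vartheta)$, formula (2.3) gives
$$\frac{n^2}{2\nu_k}\big(v_k(\eta_1)-v_k(\eta_2)\big)=\int_0^1\!\!\int_0^1F(x)\exp\Big(-z_kx+\frac{2\nu_k}n\big(Y_\gamma(x)-\vartheta x\big)\Big)d\gamma\,dx. \tag{3.4}$$

For $k$ in a band, the second term in the exponent is $O(n^{-\beta_1}\log^2n)=O(n^{-\varepsilon})$. Every $z\in[0,Z]$ is within $2\zeta$ of all the $z_k$ of some band. Averaging (3.4) over that band gives $|\mathcal LF(z)|\le2e_n+Cn^{-\varepsilon}\|f\|$. Since $\mathcal Lf(z)=F(1)e^{-z}+z\mathcal LF(z)$,
$$\sup_{[0,Z]}|\mathcal Lf|\le Cn^{-\varepsilon}(\log n)^2\,(n^{-\beta}+\|f\|).$$

Apply Lemma A.2 with $D=\lfloor c_1K\rfloor$, where $0<c_1\le1$. We have $1+D/Z\le C(e+\chi)$. By the definition of $K$, the factor $(C(1+D/Z))^{2D}$ in that lemma is at most $n^{C'c_1}$, with $C'$ independent of $c_1$. Choose $c_1$ so that $C'c_1\le\varepsilon/2$. Then choose $K_0\ge2/\varepsilon$ with $c_1K_0\ge D_0+1$.

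For $K\ge K_0$, the assumption $\lambda_N\ge n^{1-\varepsilon/2}$ holds by (3.1), and the lemma yields
$$\|f\|\le C(nK)^{-\beta}+Cn^{-\varepsilon/2}(\log n)^2\,(n^{-\beta}+\|f\|).$$
As $K\le\log n$, it follows that
$$\|f\|\le C(nK)^{-\beta}. \tag{3.5}$$
This completes the proof of the upper bound.

*Step 4: the first term of the lower bound.* For $\theta_\pm\in\Theta$ with divergence $\mathcal K$, the two-point inequality [Tsybakov (2009), Chapter 2] gives
$$\mathcal R_{N,n}(t)\ge\tfrac14|\theta_+(t)-\theta_-(t)|^2\max\big(\tfrac12e^{-\mathcal K},\,1-\sqrt{\mathcal K/2}\big). \tag{3.6}$$
In the rest of the proof, $\vartheta$ is the midpoint of $J$ and $z_k=2\mu_k(\vartheta)/n$.

Let $h_1=I^{-1/(2\beta+1)}$, which is bounded. If $h_1\ge1/n$, add to $\vartheta$ and subtract from it a smooth bump in $[T_1,T_2]$, of width of order $h_1$ and height $ch_1^\beta$. By (2.4), $\mathcal K\le CIh_1^{2\beta+1}=C$. Hence $\mathcal R_{N,n}\ge ch_1^{2\beta}$.

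If $h_1<1/n$, we claim that $h_1\le C/(nK)$. This is clear when $K$ is bounded. If $K$ exceeds a sufficiently large constant $K_1$, then (3.1) gives
$$I\ge cn^{(1-1/K_1)(2\beta_*+1)}\ge(n\log n)^{2\beta+1},$$
and the claim follows again. It remains to prove $\mathcal R_{N,n}\ge c(nK)^{-2\beta}$.

*Step 5: the second term of the lower bound.* Fix a gap $S_i\subset[T_1,T_2]$. For $F\in C_c^\infty(1/2,1)$ with $[F']_\beta\le L$ and $\|F'\|\le C$, put
$$\theta_\pm(t_i-x/n)=\vartheta\pm n^{-\beta}F'(x),$$
and $\theta_\pm=\vartheta$ off the gap. These functions belong to $\Theta$ and have the same $a_k$. Let $b_k=2\nu_kn^{-1-\beta}$, so that $|b_k|\le Cn^{-\beta}z_k$. By (2.3) and (2.4),
$$\mathcal K\le C\sum_{k\le N}(1+z_k)^2\Delta_k^2,\qquad \Delta_k=\int_{1/2}^1e^{-z_kx}\sinh(b_kF(x))\,dx,\qquad|\Delta_k|\le C|b_k|e^{-z_k/4}. \tag{3.7}$$

If $\beta\ge\beta_*$, take a fixed $F\ne0$. Then
$$\mathcal K\le Cn^{-2-2\beta}\sum_k\lambda_k^{2\rho}e^{-c\lambda_k/n}\le Cn^{2(\beta_*-\beta)}\le C,$$
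and (3.6) gives the claim.

If $\beta<\beta_*$, we cancel the linear term of $\Delta_k$ and several nonlinear terms at once. Fix an integer $l_0>p/\beta$. Put $D=\lceil C_2K\rceil$, with $C_2$ chosen below, and $D_1=l_0D+1$. For a fixed, sufficiently small, nonzero $\psi\in C_c^\infty(0,1)$, the functions
$$F_\xi(x)=D_1^{-\beta-1}\sum_{j=1}^{D_1}\xi_j\,\psi\big(D_1(2x-1)-j+1\big),\qquad\max_j|\xi_j|=1,$$
are admissible and satisfy $\|F_\xi'\|\asymp D_1^{-\beta}\asymp K^{-\beta}$. The integrals
$$\int_0^1x^jF_\xi(x)^{2l-1}\,dx,\qquad 0\le j<D,\quad1\le l\le l_0,$$
define an odd continuous map from the boundary of the cube in $\mathbb R^{D_1}$ to $\mathbb R^{D_1-1}$. By the Borsuk–Ulam theorem they all vanish for some $\xi$. Take $F=F_\xi$.

The modes with $z_k>8p\log n$ contribute at most $Cn^{-2p}\sum_ke^{-z_k/8}\le Cn^{-p}$ to (3.7). The remaining observed modes satisfy $z_k\le C\log n/(e+\chi)$. For these, expand $\sinh$ to order $2l_0-1$ and $e^{-z_kx}$ to order $D-1$. The vanishing of the integrals gives
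$$|\Delta_k|\le C(ez_k/D)^D+C(n^{-\beta}\log n)^{2l_0+1}.$$
If $C_2\ge2p$ is large enough, then
$$\frac{ez_k}D\le\frac{C\log(e+\chi)}{C_2(e+\chi)}\le(e+\chi)^{-1/2},$$
so $(ez_k/D)^D\le n^{-C_2/2}$ and $|\Delta_k|\le Cn^{-p}$. There are at most $C(n\log n)^p$ such modes. Hence $\mathcal K\to0$, uniformly in $N$. Applying (3.6) at a point where $|F'|$ is largest completes the proof. □

**4. Example.** Consider the stochastic heat equation
$$du=\theta(t)\Delta u\,dt+dW \tag{4.1}$$
in a smooth bounded domain of $\mathbb R^d$, with zero boundary conditions and $J\subset(0,\infty)$. Conditions (H1)–(H3) follow from Weyl's law with remainder. Here $p=d/2$, $\rho=1$ and $\beta_*=d/4$, and Theorem 3.1 reads
$$\mathcal R_{N,n}\asymp\big(N\min(N^{2/d},n)\big)^{-2\beta/(2\beta+1)}+(nK)^{-2\beta}.$$
For $\beta<d/4$, the number $K$ is bounded if $N\le n^a$ with a fixed $a<d/2$. It is of order $\log n/\log\log n$ if $N\asymp n^{d/2}$, and of order $\log n$ if $N\ge(n\log n)^{d/2}$.

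To state the exact result, let $\hat g(\xi)=\int e^{-i\xi s}g(s)\,ds$, understood in the sense of distributions, and define
$$B_\beta=\sup\{|g(0)|:\ g:\mathbb R\to\mathbb R\text{ bounded},\ [g]_\beta\le1,\ \hat g=0\text{ on }(-1,1)\}.$$
Multiples of the cosine show that $B_\beta>0$. To see that $B_\beta$ is finite, take $\psi$ with $\hat\psi\in C_c^\infty(-1,1)$ equal to one near zero, write $g(0)=\int(g(0)-g(s))\psi(s)\,ds$, and use Taylor's formula. For integer $\beta$ this is the constant of the Bohr–Favard inequality; for instance, $B_1=\pi/2$ [see Hörmander (1954)]. Put
$$w(x)=x\sqrt{1-x^2},\qquad\omega_n=\frac{d-4\beta}{2\pi}\log n .$$

**THEOREM 4.1.** *In equation (4.1), let $0<\beta<d/4$, and let $N=N(n)\le\infty$ satisfy $N^{2/d}/(n\log n)\to\infty$. Suppose $s_n=t_{i(n)}-x_n/n\in[T_1,T_2]$, where $x_n\in[0,1]$ and $x_n\to x$. Then*
$$\lim_{n\to\infty}(n\omega_n)^{2\beta}\,\mathcal R_{N,n}(s_n)=L^2B_\beta^2\,w(x)^{2\beta}. \tag{4.2}$$
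*Consequently,*
$$\mathcal R_{N,n}=(1+o(1))\,L^2B_\beta^2\left(\frac{\pi}{(d-4\beta)\,n\log n}\right)^{2\beta}. \tag{4.3}$$

**REMARK 4.2.** (i) The limit depends neither on $J$ nor on the shape of the domain. The hardest time to reconstruct precedes a snapshot by the fraction $1/\sqrt2$ of the gap.

(ii) Some knowledge of the noise intensity is essential. Let $\phi$ be an increasing diffeomorphism of $[0,1]$ that fixes every $t_i$. If $u$ solves (4.1) with $\theta\equiv\vartheta$, then $u\circ\phi$ has diffusivity $\vartheta\phi'$, noise variance $\phi'$ and the same snapshots. One can take $\phi'-1$ of size $cn^{-\beta}$ with $[\phi']_\beta$ small. So the error $n^{-\beta}$ cannot be improved if the noise variance is also an unknown function of smoothness $\beta$.

PROOF OF THEOREM 4.1. Since $\max w=1/2$, relation (4.3) follows from (4.2) by passing to subsequences. We prove (4.2) in four steps.

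*Step 1: testing a close pair against analytic functions.* Use the second estimator, and put
$$\omega=\frac2\pi\big(\beta_*-\beta-(p+4)\varepsilon\big)\log n,\qquad\text{so that}\quad e^{\pi\omega/2}e_n=n^{-\beta}.$$
Now $K/\log n\to1$ and $Z/\log n\to\infty$. Take a close pair, with $f$, $F$, $Y_\gamma$ and $\vartheta$ as in Step 3 of the preceding proof. By (3.5), $\|f\|\le C(n\omega)^{-\beta}$.

Because $\kappa_k=0$, the right side of (3.4) equals $\Phi(z_k)$, where
$$\Phi(z)=\int_0^1\!\!\int_0^1F(y)e^{-zY_\gamma(y)/\vartheta}\,d\gamma\,dy .$$
This function and each of its derivatives are bounded on $[0,\infty)$, uniformly in $n$. Its average over a band built from $\vartheta$ is at most $2e_n$ in absolute value. So each interval $[j\zeta,(j+1)\zeta]$ that defines a band contains a point where $|\Phi|\le2e_n$. Apply Lemma A.1 to such points from alternate intervals, with an integer smoothness index larger than $\beta_*/\varepsilon$. This gives $|\Phi|\le Ce_n$ on $[0,Z]$.

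Fix $0<\delta<1/2$. Suppose $H$ is analytic for $\operatorname{Re}y>-\delta$ and satisfies $|H(y)|\le C_H/|1+y|$ there. By the Paley–Wiener theorem,
$$H(y)=\int_0^\infty e^{-z(y+\delta)}\tilde H(z)\,dz,\qquad\|\tilde H\|_{L_2}\le CC_H .$$
Therefore
$$\Big|\int_0^1\!\!\int_0^1F(y)H'\big(Y_\gamma(y)/\vartheta\big)d\gamma\,dy\Big|=\Big|\int_0^\infty ze^{-\delta z}\tilde H(z)\Phi(z)\,dz\Big|\le CC_H(e_n+e^{-\delta Z/2}).$$
Here $e^{-\delta Z/2}\le e_n$ for large $n$. Use $|Y_\gamma(y)/\vartheta-y|\le Cn^{-\beta_1}$, and integrate by parts with $F(0)=0$ and $|F(1)|\le2e_n$. We obtain
$$\Big|\int_0^1fH\Big|\le CC_He_n+Cn^{-\beta_1}\|f\|\sup_{[0,1+\delta/2]}|H''| . \tag{4.4}$$

*Step 2: the upper bound.* Take any sequence of close pairs. Define
$$g_n(s)=(n\omega)^\beta f(x_n+s/\omega)$$
on the interval where $x_n+s/\omega\in[0,1]$, and $g_n=0$ elsewhere. The functions $g_n$ are uniformly bounded, and $[g_n]_\beta\le2L$ on these intervals.

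By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which the intervals converge to a line or a closed half-line, and $g_n\to g$ almost everywhere. We may take $g$ continuous on the limiting interval, with $[g]_\beta\le2L$ there and $g_n(0)\to g(0)$. We claim that
$$\hat g=0\quad\text{on }(-1/w(x),1/w(x)), \tag{4.5}$$
where $1/0=\infty$.

Let $\hat\psi$ be smooth and supported in $[-\sigma,\sigma]$, with $\sigma<1/w(x)$. Put
$$r(y)=\operatorname{arcosh}\frac{1+2\delta}{y+\delta}.$$
On $[0,1+\delta/2]$ this function is smooth and positive, and $r'<0$. As $\delta\to0$ we have $|r'(x)|\to1/w(x)$, so we can fix $\delta$ with $|r'(x)|>\sigma$. Set $\omega'=\omega/|r'(x)|$ and
$$H(y)=\frac{\psi\big(\omega'(r(x_n)-r(y))\big)+\psi\big(\omega'(r(x_n)+r(y))\big)}{1+y}.$$

The numerator is an even entire function of $r$. The map $\cosh$ sends the strip $|\operatorname{Im}r|<\pi/2$ onto the right half-plane and identifies only $r$ with $-r$. Hence $H$ extends analytically to $\operatorname{Re}y>-\delta$. Since $|\psi(s)|\le Ce^{\sigma|\operatorname{Im}s|}$, we may take $C_H=Ce^{\pi\sigma\omega'/2}$.

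As $\sigma\omega'/\omega$ is a constant less than one, $C_He_n\le Cn^{-\beta-c}$. Also $|H''|\le C\omega^2$ on $[0,1+\delta/2]$. Thus (4.4) gives
$$\int g_n(s)H(x_n+s/\omega)\,ds=(n\omega)^\beta\,\omega\int_0^1fH\longrightarrow0 .$$
On the range of integration, $|H(x_n+s/\omega)|\le C/(1+s^2)$ and $H(x_n+s/\omega)\to\psi(s)/(1+x)$. Dominated convergence gives $\int g\psi=0$, which proves (4.5).

If $x\in\{0,1\}$, then (4.5) says that $g=0$. If $0<x<1$, the limiting interval is $\mathbb R$, and rescaling gives $|g(0)|\le2LB_\beta w(x)^\beta$. In both cases
$$\limsup_n\,(n\omega)^\beta|f(x_n)|\le2LB_\beta w(x)^\beta .$$
Outside a negligible event, the error of the estimator is at most half the supremum of $|f(x_n)|$ over close pairs. Letting $\varepsilon\to0$ proves the upper bound in (4.2).

*Step 3: a perturbation with a small Laplace transform.* For the lower bound we may assume $0<x<1$. Fix a new $\varepsilon>0$ and put $\omega=(1+\varepsilon)\omega_n$.

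Let $g$ be admissible in the definition of $B_\beta$, with $g(0)>0$. Its derivatives up to order $\ell$ are bounded. It has a bounded real primitive $g_1$ with $\hat g_1=0$ on $(-1,1)$. To obtain $g_1$, convolve $g$ with a real integrable function whose Fourier transform is smooth and equals $1/(i\xi)$ for $|\xi|\ge1/2$.

Now let $r(y)=\operatorname{arcosh}(1/y)$, so that $r'=-1/w$ and $w=\sinh r/\cosh^2r$. With $r_0=r(x)$ and a large constant $A$, define
$$\Lambda(r)=w(x)^{\beta+2}(r/r_0)^{2\ell+6}e^{-A(r-r_0)^2},$$
$$\Psi(y)=\frac{\omega^{-\beta-1}}{w(y)}\sum_\pm\Lambda(\pm r(y))\,g_1\big(\omega(r(x_n)\mp r(y))\big),\qquad0<y<1 .$$

Each differentiation in $y$ lowers the order of vanishing at $r=0$ by at most two, and preserves the Gaussian decay as $r\to\infty$. Hence $\Psi,\dots,\Psi^{(\ell+1)}$ vanish at $y=0$ and $y=1$, we have $\|\Psi'\|\le C\omega^{-\beta}$, and
$$\Psi^{(\ell+1)}(y)=\sum_\pm\sum_{l=0}^{\ell+1}\omega^{-\alpha-l}P_{l,\pm}(y)\,g_1^{(\ell+1-l)}\big(\omega(r(x_n)\mp r(y))\big).$$
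The coefficients $P=P_{l,\pm}$ do not depend on $n$, the functions $P$, $P'$ and $P/w$ are bounded, and $|P_{0,\pm}|=\Lambda(\pm r)w^{-\ell-2}$.

The terms with $l\ge1$ have Lipschitz constants $O(\omega^{-\alpha})$. For $l=0$, label two points so that $w(y)\le w(y')$. Since $w$ first increases and then decreases, $|r(y)-r(y')|\le|y-y'|/w(y)$. Using $[g]_\beta\le1$, we get
$$[\Psi']_\beta\le\sup_{0<y<1}\frac{\Lambda(r(y))+\Lambda(-r(y))}{w(y)^{\beta+2}}+O(\omega^{-\alpha}).$$
As $A\to\infty$, the supremum tends to one and $\Lambda(-r_0)\to0$. We can therefore fix $A$ so that, for large $n$,
$$[\Psi']_\beta\le1+\varepsilon,\qquad\omega^\beta\Psi'(x_n)\ge(1-\varepsilon)w(x)^\beta g(0). \tag{4.6}$$

The substitution $y=1/\cosh r$ gives
$$\mathcal L\Psi(z)=\omega^{-\beta-1}\int_{\mathbb R}\Gamma_z(r)\,g_1\big(\omega(r(x_n)-r)\big)\,dr,\qquad\Gamma_z(r)=e^{-z/\cosh r}\Lambda(r).$$
Fix $\phi<\pi/2$ with $(1+\varepsilon)\phi>\pi/2$. For $|\operatorname{Im}r|\le\phi$ we have $\operatorname{Re}(1/\cosh r)\ge e^{-|\operatorname{Re}r|}\cos\phi$. Hence, for $z\ge0$ and every $j$,
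$$|e^{-z/\cosh r}|\le C_j(1+z)^{-j}e^{j|\operatorname{Re}r|}.$$
Moving the contour to $\operatorname{Im}r=\pm\phi$ shows that
$$|\hat\Gamma_z(\xi)|+|\hat\Gamma_z'(\xi)|\le C_j(1+z)^{-j}e^{-\phi|\xi|}.$$

The second factor in the integral for $\mathcal L\Psi$ is bounded, and its Fourier transform vanishes on $(-\omega,\omega)$. The integral is thus unchanged if $\hat\Gamma_z$ is multiplied by a smooth cutoff equal to zero for $|\xi|\le\omega-1$ and to one for $|\xi|\ge\omega-1/2$. The $L_1$ norm of a function is at most a constant times the $H^1$ norm of its Fourier transform. Consequently,
$$|\mathcal L\Psi(z)|\le C_j(1+z)^{-j}e^{-\phi\omega}. \tag{4.7}$$

*Step 4: the lower bound.* A time change removes the nonlinearity in (2.3) exactly. Let $\vartheta$ be the midpoint of $J$ and put
$$b=\frac{Ln^{-\beta}}{(1+2\varepsilon)\vartheta}.$$
Let $y_\pm$ be the inverse of the diffeomorphism $y\mapsto y\mp b\Psi(y)$ of $[0,1]$. Set $\theta_\pm(t_i-s/n)=\vartheta y_\pm'(s)$ for $0\le s\le1$, where $i=i(n)$, and $\theta_\pm=\vartheta$ off the gap.

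We have $y_\pm'=1/(1\mp b\Psi'\circ y_\pm)$, and $\|\Psi'\|+[\Psi']_\beta\le C$. The chain and product rules give first $\|y_\pm'-1\|+[y_\pm']_\beta=O(b)$, and then
$$[y_\pm']_\beta\le b[\Psi']_\beta+O(b^2),\qquad\|y_\pm'-1\mp b\Psi'\|=O(b^{1+\beta_1}).$$
The function $y_\pm'-1$ and its first $\ell$ derivatives vanish at both endpoints, so extending it by zero does not increase its seminorm. By (4.6), $\theta_\pm\in\Theta$ for large $n$, and
$$\tfrac12\big(\theta_+(s_n)-\theta_-(s_n)\big)\ge\frac{1-\varepsilon-o(1)}{1+2\varepsilon}\,Lg(0)\,w(x)^\beta(n\omega)^{-\beta}. \tag{4.8}$$

Since $Y^{\theta_\pm}=\vartheta y_\pm$ and $y_\pm(1)=1$, the two coefficients have the same $a_k$. With $z_k=2\mu_k(\vartheta)/n$, a change of variables in (2.3) gives
$$v_k(\theta_\pm)=\frac1n\int_0^1e^{-z_ky}\big(1\mp b\Psi'(y)\big)dy,\qquad v_k(\theta_+)-v_k(\theta_-)=-\frac{2bz_k}n\mathcal L\Psi(z_k).$$
By (2.4) and (4.7) with $j$ large,
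$$\mathcal K\le Cb^2e^{-2\phi\omega}\sum_{k\ge1}(1+z_k)^{4-2j}\le Cn^{d/2-2\beta}e^{-2\phi\omega}=Ce^{(\pi-2(1+\varepsilon)\phi)\omega_n}\longrightarrow0 .$$
Combine (3.6) with (4.8), and let $\varepsilon\to0$ and $g(0)\to B_\beta$. This proves the lower bound in (4.2). □

## APPENDIX

**Two approximation lemmas.** The first lemma controls a function by a few of its values, and the second by its Laplace transform on a bounded interval.

**LEMMA A.1.** *Let $f$ be defined on an interval of length at most $Ah$, containing points $s_0,\dots,s_\ell$ at mutual distances at least $h$. Then*
$$\|f\|\le C(A,\beta)\big(\max_j|f(s_j)|+h^\beta[f]_\beta\big).$$

PROOF. A Taylor polynomial of degree $\ell$ approximates $f$ within $Ch^\beta[f]_\beta$. Write this polynomial by Lagrange's formula at the points $s_j$. The basis polynomials are bounded by $A^\ell$. □

**LEMMA A.2.** *There are $C$ and $D_0$, depending only on $\beta$, such that for every $f$ on $[0,1]$ with $[f]_\beta<\infty$, every integer $D\ge D_0$ and every $Z>0$,*
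$$\|f\|\le CD^{-\beta}[f]_\beta+\big(C(1+D/Z)\big)^{2D}\sup_{0\le z\le Z}|\mathcal Lf(z)| .$$

PROOF. Denote the supremum by $\mathcal E$, and put
$$\sigma=\min\Big(1,\frac Z{2D}\Big),\qquad y(x)=\frac{1-e^{-\sigma x}}{1-e^{-\sigma}}.$$
This is a diffeomorphism of $[0,1]$. Each derivative of it and of its inverse $x(y)$ is bounded uniformly in $\sigma$. Hence $g(y)=f(x(y))x'(y)$ satisfies $\|f\|\le C\|g\|$ and $[g]_\beta\le C(\|f\|+[f]_\beta)$. For $j\le2D$, the binomial formula gives
$$\Big|\int_0^1y^jg(y)\,dy\Big|=(1-e^{-\sigma})^{-j}\Big|\sum_{l=0}^j\binom jl(-1)^l\mathcal Lf(l\sigma)\Big|\le(4/\sigma)^{2D}\mathcal E .$$

Let $P_j$ be the Legendre polynomials shifted to $[0,1]$. Let $\phi$ be a smooth function equal to one on $[0,1]$ and to zero on $[2,\infty)$. The operators
$$\Pi_Dg=\sum_{j\le2D}\phi(j/D)(2j+1)P_j\int_0^1gP_j$$
reproduce polynomials of degree at most $D$ and are bounded on $C[0,1]$ uniformly in $D$ [Dai and Xu (2013), Section 2.6, applied to zonal functions on the two-dimensional sphere]. Jackson's theorem therefore gives $\|g-\Pi_Dg\|\le CD^{-\beta}[g]_\beta$ for $D>\ell$.

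We have $|P_j|\le1$, and the absolute values of the coefficients of $P_j$ sum to at most $6^j$. So $\|\Pi_Dg\|\le(C/\sigma)^{2D}\mathcal E$, and
$$\|f\|\le CD^{-\beta}(\|f\|+[f]_\beta)+(C/\sigma)^{2D}\mathcal E .$$
For $D\ge D_0$, the term containing $\|f\|$ on the right is absorbed by the left side. □

## REFERENCES

ALTMEYER, R. and REISS, M. (2021). Nonparametric estimation for linear SPDEs from local measurements. *Ann. Appl. Probab.* **31** 1–38.

BIBBY, B. M. and SØRENSEN, M. (1995). Martingale estimation functions for discretely observed diffusion processes. *Bernoulli* **1** 17–39.

BIBINGER, M. and TRABS, M. (2020). Volatility estimation for stochastic PDEs using high-frequency observations. *Stochastic Process. Appl.* **130** 3005–3052.

BUTUCEA, C. and TSYBAKOV, A. B. (2008). Sharp optimality in density deconvolution with dominating bias. I. *Theory Probab. Appl.* **52** 24–39.

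CHONG, C. (2020). High-frequency analysis of parabolic stochastic PDEs. *Ann. Statist.* **48** 1143–1167.

CIALENCO, I. (2018). Statistical inference for SPDEs: an overview. *Stat. Inference Stoch. Process.* **21** 309–329.

CIALENCO, I., DELGADO-VENCES, F. and KIM, H.-J. (2020). Drift estimation for discretely sampled SPDEs. *Stoch. Partial Differ. Equ. Anal. Comput.* **8** 895–920.

DAI, F. and XU, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer, New York.

DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

HILDEBRANDT, F. and TRABS, M. (2021). Parameter estimation for SPDEs based on discrete observations in time and space. *Electron. J. Stat.* **15** 2716–2776.

HÖRMANDER, L. (1954). A new proof and a generalization of an inequality of Bohr. *Math. Scand.* **2** 33–45.

HUEBNER, M. and LOTOTSKY, S. (2000a). Asymptotic analysis of a kernel estimator for parabolic SPDE's with time-dependent coefficients. *Ann. Appl. Probab.* **10** 1246–1258.

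HUEBNER, M. and LOTOTSKY, S. (2000b). Asymptotic analysis of the sieve estimator for a class of parabolic SPDEs. *Scand. J. Statist.* **27** 353–370.

HUEBNER, M. and ROZOVSKII, B. L. (1995). On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's. *Probab. Theory Related Fields* **103** 143–163.

JANSON, S. (1997). *Gaussian Hilbert Spaces.* Cambridge Univ. Press.

LEDERMAN, R. R. and STEINERBERGER, S. (2017). Stability estimates for truncated Fourier and Laplace transforms. *Integral Equations Operator Theory* **87** 529–543.

MCWHIRTER, J. G. and PIKE, E. R. (1978). On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind. *J. Phys. A* **11** 1729–1745.

MYERS, S., FEFFERMAN, C. and PATTERSON, N. (2008). Can one learn history from the allelic spectrum? *Theor. Popul. Biol.* **73** 342–348.

PASEMANN, G. and REISS, M. (2026). Information bounds for inference in stochastic evolution equations observed under noise. *SIAM J. Math. Anal.* **58**. arXiv:2505.14051.

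PINKUS, A. (1985). *n-Widths in Approximation Theory.* Springer, Berlin.

PITERBARG, L. and ROZOVSKII, B. (1997). On asymptotic problems of parameter estimation in stochastic PDE's: discrete time sampling. *Math. Methods Statist.* **6** 200–223.

SAFAROV, YU. and VASSILIEV, D. (1997). *The Asymptotic Distribution of Eigenvalues of Partial Differential Operators.* Amer. Math. Soc., Providence, RI.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
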